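# On the Warm-Start Constant as an Effective Number of States for Continuous State Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimian Sichani and Smith extend Kozma's theorem on the spectral profile to continuous state spaces by putting a warm-start constant $\beta$ in the place of $1/\pi_{\min}$. We ask whether such a chain really behaves like a chain on about $\beta$ states, and show that it does. Every exactly half-lazy reversible chain whose moves have density at most $\beta$ has a coarse-graining with $O(\beta)$ states that reproduces its eigenvalues, its spectral profile and, after a polylogarithmic burn-in, its law at all later observation times. The order of the number of states is optimal, and no constant depends on dimension, smoothness or the spectral gap. With $O(\beta\log^5\beta)$ states of nearly equal mass, the $L^2$ mixing time is reproduced as well. As an application, every $d$-regular graph on $n$ vertices splits into $O(n/d)$ parts that jointly satisfy a Poincaré inequality with a universal constant.

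**Keywords:** Markov chains, Mixing time, Warm start, Spectral profile, Coarse-graining

**MSC 2010 subject classifications:** 60J05, 60J10

## 1 Introduction

Mixing bounds for finite Markov chains usually involve the smallest stationary probability $\pi_{\min}$. On a continuous space, the custom is to replace $1/\pi_{\min}$ by a warm-start constant and redo the proof [7]. Karimian Sichani and Smith [13] do this for Kozma's theorem [15] on the precision of the spectral profile bound of [11]. Their constant $\beta$ bounds the density of every non-lazy move. This suggests a question about the chains themselves: *is every such chain essentially a finite chain with about $\beta$ states?*

The obvious approaches do not answer it. The size of a mesh depends on dimension and smoothness. Additive errors in the kernel accumulate over the relaxation time, which is not bounded in terms of $\beta$. Matching Dirichlet forms up to constants is not enough either, since this does not preserve mixing times [8, 12].

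Our first main result, Theorem 3.1, gives a positive answer with $O(\beta)$ states. The finite chain records which cell of a partition the original chain occupies at intervals of order $\log\beta$. Our second, Theorem 3.2, spends a factor $\log^5\beta$ on the number of states to obtain nearly equal masses and to match both quantities compared in [13], the $L^2$ mixing time and the spectral profile bound. Proposition 3.1 shows that $\beta$ states are necessary and that the length of the intervals is optimal up to a factor $\log\log\beta$.

As a by-product, Corollary 3.1 gives a partition theorem for regular graphs.

### 1.1 Related Work

Anderson, Duanmu and Smith [3] transfer results from finite to general state spaces using hyperfinite chains. This gives no finite bound on the number of states, so it does not transfer estimates involving $\pi_{\min}$.

Our finite chains are Markov state models with a random lag. Sarich, Noé and Schütte [21] bound the $L^2$ error of such models by the projection errors of the leading eigenfunctions. Berglund [6] obtains approximations that are uniform in time for metastable chains with small noise. Fornace and Lindsey [10] bound the compression error of a finite reversible chain, in spectral and nuclear norm, by a Nyström error. We assume no metastability, bound the number of states in advance, and control total variation and worst-case mixing times.

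Inequality (2.1) below is known in multigrid theory as a weak approximation property [19], and related conditions are used in spectral graph coarsening [16]. Alev, Anari, Lau and Oveis Gharan [1] split a $d$-regular graph into induced subgraphs of resistance diameter $O(1/d)$ while cutting few edges. Corollary 3.1 does not control cut edges. Instead it bounds the number of parts and the total variance of any function over all parts. We know of no earlier result giving $O(\beta)$ cells with a universal constant.

The proof of Theorem 3.1 combines the barrier potential of Batson, Spielman and Srivastava [5] with local search in the style of $k$-median algorithms [4]. Swaps guided by a spectral potential also appear in [2]. Theorem 3.2 approximates an integral operator by sampling, as in [14].

### 1.2 Paper Guide

Section 2 contains definitions and quoted results. Section 3 states our results and Section 4 proves them. Appendix A contains a moment estimate.

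## 2 Notations and Basic Definitions

Let $P=\frac12(I+K)$ be an irreducible reversible kernel on a Polish space with stationary distribution $\pi$. As in [13], we assume that $\delta_xK\le\beta\pi$ for every $x$, and we take $\beta\ge3$. Fix a symmetric density $0\le k\le\beta$ for $K$ and write $k_x=k(x,\cdot)$. The squared Hilbert–Schmidt norm of $K$ is at most $\beta$. We do not use Assumption 3.1 of [13].

Put $H=\log\beta$, $\Delta=I-P$ and $\mathcal E(f)=\langle f,\Delta f\rangle$. We identify distributions with their densities and call a density $\beta'$-warm if it is at most $\beta'$. The constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, are universal.

**Definition 2.1 (Mixing parameters).** Let $t_{\rm rel}$ be the inverse spectral gap, and let $t_{\rm mix}\ge1$ be the worst-case total variation mixing time at level $1/4$. Set
$$t_2(P)=\min\{n\ge1:\ \sup_x\|P^nk_x-1\|_2\le 1/8\}.$$
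The spectral profile and the spectral profile bound are
$$\Gamma_P(v)=\inf\Big\{\frac{\mathcal E(f)}{\operatorname{Var}f}: f\ge0\text{ nonconstant},\ \pi(f>0)\le v\Big\},\qquad \rho(P)=\int_{4/\beta}^{512}\frac{2\,dv}{v\,\Gamma_P(v)},$$
where $\inf\emptyset=\infty$. For a finite chain $Q$, we define $t_2(Q)$ using point masses as starting distributions, and $\rho(Q)$ with $1/\pi_{\min}$ in place of $\beta$.

For atomless $\pi$, the time $\tau_{2,1/8}(1/4;P)$ of [13] equals $2\max(t_2(P),3)-1$. The bound called $\rho$ there equals $\max(2\rho(P),7)$.

**Definition 2.2 (Cells).** A *system of cells* is a family of functions $u_1,\dots,u_N\ge0$ with $\sum_iu_i=1$ and masses $\bar\pi_i=\int u_i\,d\pi>0$. Define $U:\ell^2(\bar\pi)\to L^2(\pi)$ by $Ug=\sum_ig_iu_i$, and let $\Pi=UU^*$. For $\kappa\ge1$, the system is *$\kappa$-fine* if
$$\langle f,(I-\Pi)f\rangle=\sum_i\min_{a\in\mathbb R}\int u_i(f-a)^2d\pi\ \le\ \kappa\,\mathcal E(f)\qquad\text{for all }f\in L^2(\pi).\tag{2.1}$$

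The operator $\Pi$ is Markov and positive semidefinite. When the cells are indicators of sets, it is a conditional expectation.

**Definition 2.3 (Finite model).** For an integer *lag* $\tau\ge1$, let
$$G=(I+\tau\Delta)^{-1},\qquad R=P^\tau G,\qquad Q=U^*RU.$$
Thus $Q(i,j)=\langle u_i,Ru_j\rangle/\bar\pi_i$.

The kernel $R$ runs $P$ for $\tau$ steps and then for a geometric number of steps with mean $\tau$. The chain $Q$ is positive semidefinite and reversible for $\bar\pi$. The density
$$(\Pi R)^mu=UQ^{m-1}U^*Ru$$
is obtained by running $R$ once from $u$, recording the cell, running $Q$ for $m-1$ steps, and sampling from the final cell.

We use three known results.

**Lemma 2.1 ([11, Lemma 2.1]).** *For nonconstant $g\ge0$ we have $\mathcal E(g)\ge\frac12\operatorname{Var}(g)\,\Gamma\big(4(\mathbb Eg)^2/\operatorname{Var}g\big)$.*

Its proof, by truncation, holds on any state space.

**Lemma 2.2 ([20, Lemma 1]).** *Let $Y_1,\dots,Y_N$ be i.i.d. in a separable Hilbert space, with $\|Y_i\|^2\le\beta$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$. For $0<\varepsilon\le1$,*
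$$\mathbb P\Big(\big\|\tfrac1N\textstyle\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\big\|\ge\varepsilon\Big)\le(2N)^2e^{-N\varepsilon^2/(24\beta)}.$$

**Lemma 2.3 ([18, Theorem 1.4]).** *Let $v_i$ be finitely many independent, finitely supported random vectors with $\sum_i\mathbb Ev_iv_i^T\le aI$ and $\mathbb E|v_i|^2\le1$. With positive probability, $\|\sum_iv_iv_i^T\|\le(\sqrt a+1)^2$.*

This follows from the isotropic statement in [18] by rescaling and adding short deterministic vectors.

## 3 Finite Models with About $\beta$ States

We first record what a fine system of cells preserves. Proofs are in Section 4.

**Lemma 3.1.** *Suppose that the cells are $\kappa$-fine. Let $u$ be $\beta'$-warm and let $h=1+\log\beta'$. For all $\tau,m\ge1$,*
$$\|(\Pi R)^mu-R^mu\|_{\rm TV}\le3\sqrt{\kappa h/\tau},\qquad \|R^mu-P^{2\tau m}u\|_{\rm TV}\le3\sqrt{h/m}.$$

In particular, the error does not accumulate with $m$.

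**Lemma 3.2.** *Suppose that the cells are $\kappa$-fine and $\tau\ge\kappa$.*

*(a) Let $p_j$ and $q_j$, $j\ge0$, be the decreasing min–max eigenvalues of $P$ and $Q$, padded with zeros. With $\psi(p)=p^\tau/(1+\tau(1-p))$,*
$$1-\psi(p_j)\le1-q_j\le(1+\kappa/\tau)(1-\psi(p_j)).$$
*In particular, $\tau\,t_{\rm rel}(Q)\asymp t_{\rm rel}(P)+\tau$.*

*(b) For all $v>0$,*
$$\min\{1,\Gamma_Q(16v)\}\le C\tau\Gamma_P(v),\qquad\min\{1,\tau\Gamma_P(16v)\}\le C\Gamma_Q(v).$$

*(c) Let $h=1+\log\max(\beta,1/\bar\pi_{\min})$. If $\tau\ge10^4\kappa h$, then $\tau\Theta(Q)+\tau h\asymp\Theta(P)+\tau h$ for $\Theta\in\{t_{\rm mix},\rho\}$.*

Our first theorem supplies a fine system of linear size.

**Theorem 3.1.** *There is a $220$-fine system of $N\le\lceil16000\beta\rceil$ cells, each of mass at least $c/\beta^2$. If $\pi$ is atomless, the cells can be taken to be indicators of sets. Consequently, for every $x$ and all $\tau,m\ge1$,*
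$$\big\|P^{2\tau m}k_x-UQ^{m-1}U^*Rk_x\big\|_{\rm TV}\le C\sqrt{\frac{\log\beta}\tau}+C\sqrt{\frac{\log\beta}m}.$$
*At a suitable lag $\tau\asymp\log\beta$,*
$$\tau\Theta(Q)+\log^2\beta\asymp\Theta(P)+\log^2\beta\qquad\text{for }\Theta\in\{t_{\rm rel},t_{\rm mix},\rho\}.$$

The same cells work for every lag, so their number does not depend on the accuracy required.

The $L^2$ mixing time depends on events of probability as small as $1/\beta$, which Lemma 3.1 does not control. We use different cells for it.

**Theorem 3.2.** *There are a system of $N\asymp\beta\log^5\beta$ cells, with all masses in $[1/(2N),2/N]$, and a lag $\tau\asymp\log\beta+t_{\rm rel}(P)/\log\beta$, such that*
$$\tau\Theta(Q)\asymp\Theta(P)+\log\beta\qquad\text{for }\Theta\in\{t_{\rm rel},t_2\},$$
$$\tau\Theta(Q)+\log^2\beta\asymp\Theta(P)+\log^2\beta\qquad\text{for }\Theta\in\{t_{\rm mix},\rho\}.$$

Here $\log(1/\bar\pi_{\min})\asymp\log\beta$. So a linear inequality among these four parameters for finite positive semidefinite chains, with coefficients polynomial in $\log(1/\pi_{\min})$ and $\log\log(1/\pi_{\min})$, passes to the setting of [13] with $\beta$ in place of $1/\pi_{\min}$. The price is constant factors and polylogarithmic additive terms.

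**Proposition 3.1.** *Say that a family of distributions has rank at most $N$ if there are distributions $\nu_1,\dots,\nu_N$ such that each member is within total variation $1/4$ of a mixture of them.*

*(a) For all integers $\beta\ge3$, $n\ge1$ and all $\kappa\ge1$, there is a chain for which $\{P^nk_x\}_x$ has rank at least $\beta$ and every $\kappa$-fine system has at least $\beta$ cells.*

*(b) For all integers $d\ge3$ and $\ell\ge1$, there is a chain with $\beta\le d^{C\ell}$ and the following property. If $T$ is a random integer with $\mathbb P(T\le\ell)\ge3/4$, then $\{\mathbb E\,\delta_xK^T\}_x$ has rank at least $\beta d/(40(\ell+1)^3)$.*

Take $d=(\ell+1)^{a+4}$ in (b), for a fixed integer $a\ge0$. Then no model with $O(\beta\log^a\beta)$ states can approximate the laws $Rk_x$ at lags below $c_a\log\beta/\log\log\beta$. We do not know whether the factor $\log^5\beta$ in Theorem 3.2 can be removed, or whether the masses in Theorem 3.1 can be raised to $c/\beta$.

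For regular graphs, the cells can be rounded to sets of vertices.

**Corollary 3.1.** *The vertices of any simple $d$-regular graph on $n$ vertices can be partitioned into at most $Cn/d$ sets $S_i$ such that, for every function $f$,*
$$\sum_i\sum_{x\in S_i}\big(f(x)-\bar f_{S_i}\big)^2\le\frac{32}d\sum_{\{x,y\}\in E}\big(f(x)-f(y)\big)^2,$$
*where $\bar f_S$ is the average of $f$ over $S$.*

## 4 Proofs

### Proof of Lemma 3.1

By approximation, assume that $u$ is bounded below by a positive constant. Write $\operatorname{Ent}w=\int w\log w\,d\pi$ for densities $w$, and
$$|\nabla g|^2(x)=\int P(x,dy)(g(y)-g(x))^2=\big(2g\Delta g-\Delta(g^2)\big)(x).$$

**Step 1: two static estimates.** Let $w$ be a bounded density, $\sigma=\sqrt w$ and $0\le g\le1$. Let $\mathcal E_\Pi$ be the Dirichlet form of $\Pi$. Integrate the identity
$$(w_x-w_y)(g_x-g_y)=2(\sigma_x-\sigma_y)(\sigma_xg_x-\sigma_yg_y)-(g_x+g_y)(\sigma_x-\sigma_y)^2$$
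against $\frac12\pi(dx)\Pi(x,dy)$. This gives $|\langle w,(I-\Pi)g\rangle|\le3\mathcal E_\Pi(\sigma)+\mathcal E_\Pi(\sigma g)$. Since $\mathcal E(\sigma g)\le2\mathcal E(\sigma)+\langle w,|\nabla g|^2\rangle$, (2.1) yields
$$|\langle w,(I-\Pi)g\rangle|\le\kappa\big(5\mathcal E(\sqrt w)+\langle w,|\nabla g|^2\rangle\big).\tag{4.1}$$
Factoring $w_x-w_y=(\sigma_x-\sigma_y)(\sigma_x+\sigma_y)$ and applying Cauchy–Schwarz also gives
$$|\langle w,(I-\Pi)g\rangle|^2\le2\kappa\,\mathcal E(\sqrt w),\qquad|\langle w,\Delta g\rangle|^2\le2\,\mathcal E(\sqrt w)\langle w,|\nabla g|^2\rangle.\tag{4.2}$$

**Step 2: entropy.** The first claim is trivial unless $\tau\ge8\kappa h$, so assume this. Put $v_0=u$, $w_j=Rv_{j-1}$ and $v_j=\Pi w_j$. Then $\tau\Delta w_j=P^\tau v_{j-1}-w_j$. By $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, Gibbs' inequality and monotonicity of entropy under Markov operators,
$$4\tau\mathcal E(\sqrt{w_j})\le\langle P^\tau v_{j-1}-w_j,\log w_j\rangle\le\operatorname{Ent}v_{j-1}-\operatorname{Ent}v_j.$$
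Hence
$$\sum_{j\ge1}\mathcal E(\sqrt{w_j})\le\frac h{4\tau}.\tag{4.3}$$

**Step 3: quadratic variation.** Let $S$ be the supremum of $\sum_{j=1}^{n-1}\langle w_j,|\nabla R^{n-j}g|^2\rangle$ over $n\le m$ and $0\le g\le1$. It is finite.

Fix such $n\ge2$ and $g$, and put $g_j=R^{n-j}g$ and $f_j=P^\tau g_{j+1}$. Then $\tau\Delta g_j=f_j-g_j$, so for $1\le j<n$,
$$\tau\langle w_j,|\nabla g_j|^2\rangle=\langle w_j,2g_jf_j-g_j^2\rangle-\langle v_{j-1},P^\tau(g_j^2)\rangle\le\langle w_j,f_j^2\rangle-\langle v_{j-1},f_{j-1}^2\rangle.$$
The last step uses Jensen's inequality. Summing over $j$ gives at most
$$1+\sum_{j=1}^{n-2}\langle w_j,(I-\Pi)f_j^2\rangle.$$
Apply (4.1) and (4.3), noting that $|\nabla f_j^2|^2\le4|\nabla f_j|^2$ and $f_j=R^{n-1-j}(P^\tau g)$. We obtain $\tau S\le1+5\kappa h/(4\tau)+4\kappa S$, and therefore $S\le3/\tau$.

Now telescope:
$$\langle v_m-R^mu,g\rangle=-\sum_{j=1}^m\langle w_j,(I-\Pi)R^{m-j}g\rangle.$$
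Use (4.1) for $j<m$ and (4.2) for $j=m$. The absolute value is at most
$$\frac{5\kappa h}{4\tau}+\frac{3\kappa}\tau+\sqrt{\frac{\kappa h}{2\tau}}\le3\sqrt{\frac{\kappa h}\tau}.$$

**Step 4: removing the random clock.** Laziness gives $\operatorname{Var}_{P(x,\cdot)}f\ge\frac12|\nabla f|^2(x)$. The entropy of $f^2$ dominates the variance of $f\ge0$ under any probability measure, so $\mathcal E(\sqrt w)\le\operatorname{Ent}w-\operatorname{Ent}Pw$. Both inequalities telescope, giving
$$\sum_{a=0}^n\mathcal E(\sqrt{P^au})\le h,\qquad\sum_{a=0}^n\langle P^au,|\nabla P^{n-a}g|^2\rangle\le2.$$
For each $a$ we have $\langle P^n\Delta u,g\rangle=\langle P^au,\Delta P^{n-a}g\rangle$. Summing over $a$ and using (4.2) and Cauchy–Schwarz,
$$\|P^nu-P^{n+1}u\|_{\rm TV}\le\frac{2\sqrt h}{n+1}.$$
Finally, $R^m=\mathbb EP^T$, where $T\ge\tau m$ has mean $2\tau m$ and variance $m\tau(\tau+1)$. Thus
$$\|R^mu-P^{2\tau m}u\|_{\rm TV}\le\frac{2\sqrt h\;\mathbb E|T-2\tau m|}{\tau m}\le3\sqrt{h/m}.\qquad\square$$

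### Proof of Lemma 3.2

**(a)** The nonzero eigenvalues of $Q$ are those of $R^{1/2}\Pi R^{1/2}$. Since $\tau R\Delta\le\tau G\Delta=I-G\le I-R$, (2.1) gives
$$I-R\le I-R^{1/2}\Pi R^{1/2}\le(1+\kappa/\tau)(I-R).$$
Apply the min–max principle, and note that $1-\psi(p)\asymp\min\{1,\tau(1-p)\}$.

**(b)** We use the following consequence of Lemma 2.1. Let $f\ge0$ be nonconstant and supported on mass at most $v$. Let $g\ge0$, possibly on another space, have the same mean and at least half the variance. Then
$$\mathcal E(g)\ge\tfrac14\operatorname{Var}(f)\,\Gamma(16v),\tag{4.4}$$
where $\mathcal E$ and $\Gamma$ refer to the space of $g$. For $v\le1/2$ this holds because $(\mathbb Ef)^2\le2v\operatorname{Var}f$. For $v>1/2$, $\Gamma(16v)$ is the spectral gap.

Take such an $f$ on the original space and let $g=U^*f$. Then $\operatorname{Var}g\ge\operatorname{Var}f-\kappa\mathcal E(f)$. Using $I-R\le2\tau\Delta$,
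$$\mathcal E_Q(g)=\langle f,\Pi(I-\Pi)f\rangle+\langle\Pi f,(I-R)\Pi f\rangle\le(3\kappa+4\tau)\mathcal E(f).$$
Either $\kappa\mathcal E(f)>\frac12\operatorname{Var}f$ or (4.4) applies. Both cases give the first inequality.

Conversely, take a nonconstant $g\ge0$ on the cells, supported on mass at most $v$, and let $f=GUg$. Since $R\le G$,
$$\eta:=\|g\|^2-\langle Ug,GUg\rangle\le\mathcal E_Q(g).$$
The inequalities $I-G^2\le2(I-G)$ and $\tau G\Delta G\le I-G$ give $\operatorname{Var}g-\operatorname{Var}f\le2\eta$ and $\tau\mathcal E(f)\le\eta$. Either $\eta>\frac14\operatorname{Var}g$ or (4.4) applies with the roles exchanged. This gives the second inequality.

**(c)** The density of $Q^m(i,\cdot)$ is $U^*R(\Pi R)^{m-1}u$, where $u=u_i/\bar\pi_i$ is $(1/\bar\pi_{\min})$-warm. By Lemma 3.1, its distance from stationarity is at most $0.03+\|P^{\tau(m-1)}u-1\|_{\rm TV}$. Hence $t_{\rm mix}(Q)\le2+3t_{\rm mix}(P)/\tau$.

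Conversely, if $m>4t_{\rm mix}(Q)+10^4h$, Lemma 3.1 gives $\|P^{2\tau m}k_x-1\|_{\rm TV}\le\frac1{16}+0.06<\frac18$ for all $x$. The identity
$$\delta_xP^{n+3}=\tfrac18\delta_xP^n+\sum_{j=1}^32^{-j}\delta_xKP^{n+3-j}\tag{4.5}$$
then gives $t_{\rm mix}(P)\le2\tau m+3$.

For $\rho$, part (b) gives
$$\frac1{\Gamma_P(v)}\le C\tau+\frac{C\tau}{\Gamma_Q(16v)},\qquad\frac\tau{\Gamma_Q(v)}\le C\tau+\frac C{\Gamma_P(16v)}.$$
Integrate against $dv/v$. The ranges of integration can be matched by the following facts. The function $1/\Gamma$ is nondecreasing and is constant for $v\ge1$. We have $1/\Gamma_Q=0$ below $\bar\pi_{\min}$. Finally, $\Gamma_P\ge1/4$ below $1/(2\beta)$, because $\langle f,Kf\rangle\le\beta\,\pi(f\ne0)\|f\|^2$. $\square$

### Proof of Theorem 3.1

Let $\phi_1,\dots,\phi_r$ be orthonormal eigenfunctions of $K$ for all its eigenvalues $\lambda_j\in[1/2,1)$. They are bounded, and $r\le4\beta$ by the Hilbert–Schmidt bound. If $r=0$, one cell suffices. Otherwise define
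$$\Phi=\big(\phi_j/\sqrt{1-\lambda_j}\big)_{j\le r},\qquad L_z=\int k(z,x)\big(\Phi(x)-\Phi(z)\big)^{\otimes2}\pi(dx).$$
Then $\int L_z\,\pi(dz)=2I$.

Fix $N=\lceil16000\beta\rceil$. A *configuration* consists of functions $u_1,\dots,u_N\ge0$ with sum $1$, some of which may vanish, and centres $c_i\in\mathbb R^r$. Put
$$a(x)=\sum_iu_i(x)(\Phi(x)-c_i)^{\otimes2},\qquad A=\int a\,d\pi,\qquad A_z=\int k(z,x)a(x)\,\pi(dx).$$
Then $\int A_z\,\pi(dz)=A$. We look for a configuration with $\|A\|<20$.

**Step 1: two moves.** Suppose that $u_J=\sum_{i\in J}u_i$ has mass at most $1/(2\beta)$, so that $Ku_J\le1/2$. To *delete* the cells in $J$, replace each other $u_j$ by
$$u_j+u_J\,\frac{Ku_j}{1-Ku_J}.$$
The new functions sum to $1$. Since $(y+y')^{\otimes2}\le2y^{\otimes2}+2y'^{\otimes2}$, the new local cost is at most $a(x)+4u_J(x)(L_x+A_x)$. Write $Y_J=4\int u_J(x)(L_x+A_x)\,\pi(dx)$. For any family of disjoint index sets,
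$$\sum_JY_J\le8I+4A.\tag{4.6}$$

To *insert* a cell at $z$ with weight $t\in(0,1]$, add $tk_z/\beta$ with centre $\Phi(z)$, and multiply all other cells by $1-tk_z/\beta$. Deleting cell $i$ and then inserting at $z$ produces a configuration with
$$A'\le A+Y_i+\frac t\beta(L_z-A_z).\tag{4.7}$$

**Step 2: the potential.** For $A\ne0$, let $b=b(A)>\|A\|$ be the unique solution of $\operatorname{tr}(I-A/b)^{-1}=2r$. Suppose that $b\ge20$. Put $M=(I-A/b)^{-1}$ and $S=\operatorname{tr}M^2\ge4r$. Since $MA/b=M-I$,
$$\operatorname{tr}(MA)/b=r,\qquad\operatorname{tr}(M^2A)/b\ge S/2.$$

Let $Y,Z$ be positive semidefinite with $\operatorname{tr}MY\le1/4$ and $\operatorname{tr}MZ\le1/8$. Then $M^{-1}-Y+Z$ is positive definite, and
$$\operatorname{tr}(M^{-1}-Y+Z)^{-1}\le2r+2\operatorname{tr}M^2Y-\tfrac45\operatorname{tr}M^2Z.\tag{4.8}$$
To see this, write the matrix as the average of $M^{-1}-2Y$ and $M^{-1}+2Z$, and use convexity of the trace of the inverse. Then apply
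$$(I-X)^{-1}\le I+\frac X{1-\operatorname{tr}X},\qquad(I+X)^{-1}\le I-\frac X{1+\operatorname{tr}X}$$
to $X=2M^{1/2}YM^{1/2}$ and $X=2M^{1/2}ZM^{1/2}$ respectively.

**Step 3: an improving swap.** At least $N/2$ cells have mass at most $1/(2\beta)$. By (4.6), their matrices $Y_i$ sum to at most $5bI$. Averaging $\operatorname{tr}(MY_i)/(2rb)+\operatorname{tr}(M^2Y_i)/(Sb)$ over these cells, we find one with
$$\operatorname{tr}(MY_i)/b\le40r/N\le1/8,\qquad\operatorname{tr}(M^2Y_i)/b\le20S/N.$$

Next define
$$\frac1{t_z}=1+\frac{8\operatorname{tr}M(A_z+L_z)}{\beta b},\qquad g_z=\frac1b\operatorname{tr}M^2\big(\tfrac45A_z-2L_z\big).$$
Then
$$\int\frac{\pi(dz)}{t_z}=1+\frac{8(r+4r/b)}\beta<40,\qquad\int g_z\,\pi(dz)\ge\frac{2S}5-\frac{4S}b\ge\frac S5.$$
So some $z$ has $t_zg_z\ge S/200$.

Perform the swap (4.7) with this $i$, this $z$ and $t=t_z$. Apply (4.8) with $Y=(Y_i+tL_z/\beta)/b$ and $Z=tA_z/(\beta b)$. We get $A'<bI$ and
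$$\operatorname{tr}(I-A'/b)^{-1}\le2r+\frac{40S}N-\frac S{200\beta}\le2r\Big(1-\frac1{200\beta}\Big).$$
In particular, $I-A'/b\ge I/(2r)$. With $\gamma=1/(400\beta r)$, it follows that
$$I-(1+\gamma)A'/b\ge\Big(1-\frac1{200\beta}\Big)(I-A'/b).$$
Therefore $A'=0$ or $b(A')\le b/(1+\gamma)$. Starting from any configuration, finitely many swaps lead to $\|A\|<20$.

**Step 4: conclusion.** Delete simultaneously all cells of mass less than $1/(2\beta N)$. The other masses do not decrease, and (4.6) gives $\|A\|\le108$ afterwards.

If $f$ is a constant plus $\xi\cdot\Phi$, then
$$\langle f,(I-\Pi)f\rangle\le\xi^TA\xi\le108|\xi|^2=108\langle f,(I-K)f\rangle.$$
For $f$ orthogonal to all such functions, $\langle f,(I-\Pi)f\rangle\le\|f\|^2\le2\langle f,(I-K)f\rangle$. The triangle inequality and Cauchy–Schwarz give $I-\Pi\le110(I-K)=220\Delta$.

If $\pi$ is atomless, the Dvoretzky–Wald–Wolfowitz theorem [9] gives a measurable partition with $\int_{S_i}\phi\,d\pi=\int u_i\phi\,d\pi$ for each $\phi\in\{1,\phi_1,\dots,\phi_r\}$. Replacing $u_i$ by $\mathbf 1_{S_i}$ changes neither the masses nor $\langle f,\Pi f\rangle$ on the span of these functions. So the same bound holds.

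The remaining assertions follow from Lemmas 3.1 and 3.2. $\square$

### Proof of Theorem 3.2

Write $t=t_{\rm rel}(P)$ and set
$$s=\lceil t/H^2\rceil,\qquad\varepsilon=c_1/H^2,\qquad N=\lceil C_1\beta H^5\rceil,\qquad\tau=\lceil C_2sH\rceil.$$
We choose $c_1$ small, then $C_1$ large, then $C_2\ge4$ large, all universal. Note that $\tau\asymp H+t/H$.

Let $K'=KP^{s-1}$, which has a symmetric density $k'\le\beta$. Let $z_1,\dots,z_N$ be independent samples from $\pi$.

**Step 1: the cells.** Put $D=\frac1N\sum_ik'_{z_i}$ and $F=\{|D-1|>\varepsilon\}$. Each of the following events has probability at least $1-1/N$:
$$\Big\|\frac1N\sum_ik'_{z_i}\otimes k'_{z_i}-K'^2\Big\|\le\varepsilon,\qquad\pi(F)\le N^{-10}.\tag{4.9}$$
The first follows from Lemma 2.2. The second follows from Chernoff's bound at each point and Markov's inequality. Both use $N\varepsilon^2/\beta\ge C_1c_1^2H$ and $\log N\le\log(2C_1)+6H$.

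Define $u_i=k'_{z_i}/(ND)$ outside $F$ and $u_i=1/N$ on $F$. On the events (4.9),
$$Nu_i=\theta k'_{z_i}+e_i,\qquad\|\theta-1\|_\infty\le2\varepsilon,\qquad\|e_i\|_2\le N^{-4},\tag{4.10}$$
where $\theta=1/D$ outside $F$ and $\theta=1$ on $F$. Hence $N\bar\pi_i=1+O(\varepsilon)$ and $\|\Pi-K'^2\|\le C\varepsilon\le H^{-2}$.

Both $\Pi$ and $K'^2$ fix constants, and $I-K'^2\le(2s+2)\Delta$. The Poincaré inequality therefore gives
$$I-\Pi\le(2s+2+t/H^2)\Delta\le5s\Delta.$$
For large $C_2$, Lemma 3.2 applies with $h\asymp H$ and $\tau h\asymp H^2+t$. For both $P$ and $Q$ we have the standard bounds $t_{\rm rel}\le Ct_{\rm mix}$ and $t_{\rm rel}\le C\rho$. This proves all the claims except the one about $t_2$.

**Step 2: a reference kernel.** Let $w(x,y)=\langle k'_x,Rk'_y\rangle\le\beta$ be the density of $K'RK'$. Let $w_m$ be its $m$th iterate and $a_m=\sup_xw_m(x,x)$. Positive semidefiniteness gives $w_m(x,y)\le a_m$.

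Let $\mu_x$ be the spectral measure of $K$ at the vector $k_x$. It has mass at most $\beta$, and mass $1$ at $\lambda=1$. Put $p=(1+\lambda)/2$ and $\vartheta=\lambda^2p^{2s-2}\psi(p)$. Then
$$w_m(x,x)=\int p^{2s-2}\psi(p)\,\vartheta^{m-1}d\mu_x.$$
For $\lambda<1/2$, the integrand is at most $(3/4)^\tau\le1/\beta$. Writing $\omega_m=\int\vartheta^md\mu_x\ge1$, we conclude that
$$\omega_m\le w_m(x,x)\le4\omega_m+1\le5\omega_m.$$
Hölder's inequality now gives
$$w_\ell(x,y)\le5\beta\,(a_m/\beta)^{\ell/m}\qquad(1\le\ell\le m).\tag{4.11}$$

Let $m_*$ be the least $m\ge1$ with $a_m\le1000$. Since $a_m\le1+\beta e^{-\tau m/t}$, we have $m_*\le2H^2$. We claim that
$$t_2(P)+\tau\asymp\tau m_*+t.\tag{4.12}$$
For one direction, $a_m\le\sup_x\langle k_x,P^{\tau m}k_x\rangle$ gives $m_*\le1+2t_2(P)/\tau$. Also $t\le Ct_{\rm mix}(P)\le C(t_2(P)+3)$ by (4.5).

For the other direction, when $\lambda\ge1/2$ we have $\lambda\ge p^3$ and $\psi(p)\ge p^{2\tau}$, so $\vartheta\ge p^{4\tau}$. Hence $\|P^{2\tau m_*}k_x\|_2^2\le a_{m_*}+1$, and $t_2(P)\le2\tau m_*+Ct$.

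**Step 3: the sampled matrix.** Let $B(i,j)=w(z_i,z_j)/N$. Since $R$ preserves positivity, (4.10) gives
$$Q(i,j)=(1+O(\varepsilon))B(i,j)+O(N^{-4}).$$
The additive errors have absolute row sums $O(N^{-3})$, and $Q$ is stochastic. For $m\le2H^2$, it follows that $Q^m(i,j)=e^{O(\varepsilon m)}B^m(i,j)+O(mN^{-3})$. By the choice of $c_1$ and $C_1$,
$$\tfrac12NB^m(i,j)-1\le Q^m(i,j)/\bar\pi_j\le2NB^m(i,j)+1.\tag{4.13}$$

*Upper bound.* Condition on $z_i$ and apply Proposition A.1, using (4.11) with $m=m_*$ and $q=\lceil2\log N\rceil$. The condition $N\ge5\beta qm^2$ holds for large $C_1$. By Markov's inequality and a union bound,
$$\max_iNB^{m_*}(i,i)\le5e^2a_{m_*}$$
with probability at least $1-1/N$. Since $Q$ is positive semidefinite, (4.13) then bounds the $L^2$ norm of the density of $Q^{m_*}(i,\cdot)$ by a constant. Hence $t_2(Q)\le m_*+Ct_{\rm rel}(Q)$.

*Lower bound.* Suppose that $m_*\ge4$ and put $m=m_*-1$. Before sampling, choose $x$ with $w_m(x,x)\ge a_m/2$. Let
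$$Z'=N^{1-m}\sum_{i_1,\dots,i_{m-1}=1}^Nw(x,z_{i_1})w(z_{i_1},z_{i_2})\cdots w(z_{i_{m-1}},x).$$
The terms with distinct indices give $\mathbb EZ'\ge a_m/4$. Proposition A.1 gives $\mathbb EZ'^2\le(5ea_m)^2$. By the Paley–Zygmund inequality, $Z'\ge a_m/8$ with probability at least $1/12000$.

Chernoff's bound gives $\frac1N\sum_iw(x,z_i)\le2$ with probability at least $1-1/N$. On this event, $Z'\le4\max_{i,j}NB^{m-2}(i,j)$.

For large $C_1$, all the events used in this proof occur together with positive probability. Fix such a sample. Since $a_m>1000$, (4.13) gives $\max_{i,j}Q^{m-2}(i,j)/\bar\pi_j>2$. By Cauchy–Schwarz, this maximum is at most $1+1/64$ at all times from $2t_2(Q)$ onwards. Thus $m_*\le2t_2(Q)+2$, an inequality that is trivial when $m_*\le3$.

Since also $t_{\rm rel}(Q)\le Ct_2(Q)$, we have shown that $t_2(Q)\asymp m_*+t_{\rm rel}(Q)$. By Lemma 3.2(a) and (4.12),
$$\tau\,t_2(Q)\asymp\tau m_*+t\asymp t_2(P)+\tau\asymp t_2(P)+H.\qquad\square$$

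### Proof of Proposition 3.1

**(a)** Split $[0,1]$ into $\beta$ equal intervals. Let $K$ resample uniformly within the current interval with probability $1-\eta$, and from $[0,1]$ otherwise.

For small $\eta$, each $P^nk_x$ gives mass more than $3/4$ to the interval containing $x$. So each interval must carry more than half of some $\nu_i$, which forces $N\ge\beta$.

Also, $\Delta\le\eta/2$ on a space of dimension $\beta$. With fewer than $\beta$ cells, $\Pi$ kills a nonzero function in this space. This contradicts (2.1) when $\eta<2/\kappa$.

**(b)** The repeated 2-lifts of the complete bipartite graph in [17] give $d$-regular bipartite graphs on $2^jd$ vertices, for every $j\ge1$, with all eigenvalues except one copy each of $\pm d$ in $[-2\sqrt{d-1},2\sqrt{d-1}]$. Choose one whose number of vertices $n$ lies between $10^4d^{2\ell+2}$ and twice this value. Let $K$ be simple random walk, so that $\beta=n/d$. Taking a product with $[0,1]$ makes the example atomless.

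Let $A_r$ count nonbacktracking paths of length $r$, and let $s_r$ be its row sum. For $r\ge1$, the standard formula in Chebyshev polynomials of the second kind is
$$A_r=(d-1)^{r/2}\,\mathsf U_r\Big(\frac{A_1}{2\sqrt{d-1}}\Big)-(d-1)^{r/2-1}\,\mathsf U_{r-2}\Big(\frac{A_1}{2\sqrt{d-1}}\Big),$$
with $\mathsf U_{-1}=0$. It gives, in counting norms and for all $r\ge0$,
$$f^TA_rg\le2(r+1)\sqrt{s_r}\,|f|_2|g|_2+\frac{2s_r}n|f|_1|g|_1.\tag{4.14}$$

Each $K^j$ is a mixture of the kernels $A_r/s_r$ with $r\le j$. So the part of the joint law $n^{-1}\mathbb EK^T(x,y)$ coming from $T\le\ell$ is
$$J=\frac1n\sum_{r\le\ell}p_r\frac{A_r}{s_r},\qquad p_r\ge0,\quad\frac34\le\sum_rp_r\le1.$$
If the rank is at most $N$, there is a mixture $J'=\sum_{i\le N}m_i\,\alpha_i\otimes\nu_i$ of product distributions with $\sum_{x,y}\min(J,J')\ge1/2$.

Obtain $\alpha_i'$ and $\nu_i'$ by removing the atoms smaller than $n^{-1/2}$. Each row and column of $J$ has at most $d^{\ell+1}$ nonzero entries. So this removes at most $2d^{\ell+1}n^{-1/2}\le1/50$ of the mass of $J'$ on the support of $J$.

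The supports of $\alpha_i'$ and $\nu_i'$ have size at most $\sqrt n$. Use $\min(a,b)\le\sqrt{ab}$, the integrality of the entries of $A_r$, and (4.14):
$$\sum_{x,y}\min(J,m_i\alpha_i'\otimes\nu_i')\le\sqrt{\frac{m_i}n}\sum_{r\le\ell}\sqrt{\frac{p_r}{s_r}}\;\sqrt{\alpha_i'}^{\,T}A_r\sqrt{\nu_i'}\le3(\ell+1)^{3/2}\sqrt{\frac{m_i}n}.$$
Summing over $i$ gives $0.48\le3(\ell+1)^{3/2}\sqrt{N/n}$. Hence $N\ge n/(40(\ell+1)^3)$. $\square$

### Proof of Corollary 3.1

Every component has more than $d$ vertices, so we may treat the components separately. Let $K$ be simple random walk on a connected graph and let $\beta=\max(3,n/d)$.

Take the configuration with $\|A\|<20$ from Step 3 of the proof of Theorem 3.1. Since $\operatorname{tr}A\le80\beta$, at most $80\beta$ vertices have $\operatorname{tr}a(x)>n$. Make each of them a singleton part.

Assign every other vertex $x$ independently to part $i$ with probability $u_i(x)$. The vectors $n^{-1/2}(\Phi(x)-c_i)$ satisfy the hypotheses of Lemma 2.3 with $a=20$. So some assignment has a cost matrix of norm less than $30$. The argument of Step 4 then gives $I-\Pi\le32(I-K)$, which is the stated inequality. $\square$

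## Appendix A

**Proposition A.1.** *Let $w\ge0$ be a symmetric kernel whose iterates with respect to $\pi$ satisfy $w_\ell(x,y)\le5\beta(a/\beta)^{\ell/m}$ for all $x,y$ and $1\le\ell\le m$. Fix a point $z_0$, and let $z_1,\dots,z_n$ be independent samples from $\pi$, where $n\le N$. Put*
$$Z=N^{1-m}\sum_{i_1,\dots,i_{m-1}=0}^nw(z_0,z_{i_1})w(z_{i_1},z_{i_2})\cdots w(z_{i_{m-1}},z_0).$$
*If $q\ge1$ is an integer and $N\ge5\beta qm^2$, then $\mathbb EZ^q\le(5ea)^q$.*

*Proof.* Expand $Z^q$ as a sum over $q$ closed walks of length $m$ from the label $0$. Read their $q(m-1)$ internal positions in order. Call a position a *repeat* if its label is $0$ or has appeared earlier.

There are at most $\binom{qm}j(qm)^j$ patterns of coincidences with $j$ repeats, and each has at most $N^{q(m-1)-j}$ labellings. We show that every such term has expectation at most $(5a)^q(5\beta)^j$.

Erase the walks one cycle at a time. At each stage, choose a closed subwalk with no repeated label other than its endpoints. Mark those of its labels that are $0$ or that still occur in some walk after the erasure. Its base label is always marked.

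An unmarked label occurs in exactly two of the remaining factors, both on this cycle. Integrate out the unmarked labels. A cycle with $b$ marked labels then leaves $b$ factors $w_{\ell_1},\dots,w_{\ell_b}$, where the $\ell_i$ sum to its length. Bound these factors by the hypothesis and continue.

Each of the $q(m-1)-j$ distinct nonzero labels is unmarked exactly once. The procedure therefore produces
$$qm-\big(q(m-1)-j\big)=q+j$$
factors, of total length $qm$. Their product is at most $(5\beta)^{q+j}(a/\beta)^q=(5a)^q(5\beta)^j$, as claimed. Summing over patterns,
$$\mathbb EZ^q\le(5a)^q\Big(1+\frac{5\beta qm}N\Big)^{qm}\le(5ea)^q.\qquad\square$$
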